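# Stationary states of Markov chains by counting dimensions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic matrices, Stationary state, Krylov subspace, Reduced Power Method, Global rate of convergence

## Abstract

Nesterov and Nemirovski proved that a column-stochastic $n\times n$ matrix $A$ has a unique stationary state if and only if $p(A)$ has a positive row for some polynomial $p$ of degree at most $n-1$ with nonnegative coefficients. We give a short proof in which one dimension count provides the existence of a stationary state, the positive row, and the bound on the degree. It uses no canonical forms, determinants, limits, or graphs. For matrices that have a positive row themselves, we also obtain the 1-norm estimates of these authors for the Reduced Power Method, with the same constants, from two finite identities.

## 1. Introduction

### 1.1. Motivation

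Before computing a stationary state of a finite Markov chain, one wants to know whether it is unique and how many iterations are needed. Nesterov and Nemirovski [9] answer both questions in terms of positive rows. Their Theorem 2 is the uniqueness criterion quoted in the abstract. Their Theorem 1, quantified by their estimates (3.7), says that a positive row of $A$ itself ensures uniqueness and linear convergence of the Reduced Power Method (RPM). We prove both results in full.

The difficult part in [9] is the necessity of the criterion. Its proof goes through the Jordan form, the algebraic simplicity of the eigenvalue one, and the characteristic polynomial. Two classical techniques give shorter proofs. One is the study of closed sets of states in the transition graph; see [3,12], and [4] for a recent Boolean form of the criterion. The other is the minimal polynomial technique of Hoffman and McAndrew [5]. For irreducible chains, elementary proofs of existence and uniqueness can be found in [1,7,11], but this case does not raise the question of necessity.

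Our observation is that necessity needs almost no work beyond existence. The usual algebraic existence proof starts from the singularity of $A-I$ on $R^n$. For the same reason, $A-I$ is singular on the linear span of any trajectory of the chain. So a unique stationary state lies in the span of the first $n$ points of *every* trajectory, and this forces a positive row.

The ingredients are old. Such spans are the Krylov subspaces [6], and recovering a fixed point from the first linear dependence along a trajectory is the idea of minimal polynomial extrapolation [2]. Lemma 2 below, and its use for bounding the dimension of an eigenspace, are standard in Perron–Frobenius theory [8, Chapter 8]. Our contribution is the resulting proof of necessity, which we have not seen elsewhere. The treatment of RPM shortens the computation in [9], but its underlying idea is the classical splitting of Doeblin and Nummelin [10]. None of the cited results is assumed in our proofs.

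### 1.2. Contents

Section 2 proves the uniqueness criterion for arbitrary stochastic matrices. Section 3 derives the rate of convergence of RPM for matrices with a positive row. Section 4 compares the argument with the other proofs.

### 1.3. Notation

The coordinates of $x\in R^n$ are $x^{(i)}$, and $|x|$ is the vector of their absolute values. We write $e_1,\dots,e_n$ for the standard basis, $e=e_1+\dots+e_n$, $\langle x,y\rangle=x^Ty$, and $\|x\|_1=\langle e,|x|\rangle$. Inequalities are understood entrywise, and
$$\Delta_n=\{x\in R^n:\ x\geqslant0,\ \langle e,x\rangle=1\}.$$

Throughout, $A\in R^{n\times n}$ is *stochastic*, that is,
$$A\geqslant 0,\qquad \langle e,Ax\rangle=\langle e,x\rangle\quad\text{for all }x\in R^n. \tag{1.1}$$
A vector $x$ is *fixed* if $Ax=x$. A *stationary state* is a fixed vector in $\Delta_n$. A row is *positive* if all its entries are strictly positive.

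## 2. Uniqueness of the stationary state

We begin with the dimension count.

**Lemma 1.** *For any $v\in\Delta_n$, the span of $v,Av,\dots,A^{n-1}v$ contains a nonzero fixed vector.*

**Proof.** Let $A^mv$ be the first vector in the sequence $v,Av,A^2v,\dots$ that lies in the span $L$ of its predecessors. Then $1\leqslant m\leqslant n$, and $A-I$ maps $L$ into itself. By (1.1), all vectors in its image have zero coordinate sum, so the image misses $v\in L$. Hence $A-I$ has a nonzero kernel in $L$. □

**Lemma 2.** *If $x$ is fixed, then so is $|x|$.*

**Proof.** We have $A|x|\geqslant|Ax|=|x|$. By (1.1), the two sides have the same coordinate sum, so they are equal. □

Thus every nonzero fixed vector $x$ gives a stationary state $|x|/\|x\|_1$. In particular, a stationary state exists.

**Theorem 1.** *For any stochastic matrix $A$, the following conditions are equivalent.*

(a) *The space of fixed vectors is one-dimensional.*

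(b) *The stationary state is unique.*

(c) *The matrix $I+A+\dots+A^{n-1}$ has a positive row.*

(d) *The matrix $p(A)$ has a positive row for some real polynomial $p$.*

**Proof.** The implications (a) ⇒ (b) and (c) ⇒ (d) are immediate.

(b) ⇒ (c). Choose a coordinate $i$ at which the stationary state $x^*$ is positive. For any $j$, Lemma 1 gives a nonzero fixed vector $x=\sum_{k=0}^{n-1}c_kA^ke_j$. Since $|x|/\|x\|_1=x^*$, we have $x^{(i)}\ne0$. Hence one of the nonnegative numbers $(A^k)_{ij}$, $0\leqslant k\leqslant n-1$, is positive. As $j$ is arbitrary, row $i$ in (c) is positive.

(d) ⇒ (a). Let row $i$ of $p(A)$ be positive. For any nonzero fixed vector $x$, Lemma 2 gives
$$p(1)\,|x^{(i)}|=\big(p(A)|x|\big)^{(i)}>0. \tag{2.1}$$
So the linear function $x\mapsto x^{(i)}$ is injective on the space of fixed vectors. This nonzero space therefore has dimension one. □

The condition in [9, Theorem 2] asks for a polynomial of degree at most $n-1$ with nonnegative coefficients. It follows from (c) and implies (d). That theorem is therefore proved, whether uniqueness of the dominant eigenvector is understood as (a) or as (b).

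**Remark 1.** When the stationary state $x^*$ is unique, the proof gives two further facts. First, by the choice of $i$ and by (2.1), the positive rows in (c) are exactly those indexed by the support of $x^*$. Second, the degree $n-1$ in (c) can be replaced by $\min\{n-1,\operatorname{rank}A\}$. Indeed, the vectors $Av,\dots,A^{m-1}v$ in Lemma 1 are independent and lie in the range of $A$.

**Example 1.** Let $A$ be the permutation matrix of a cycle of length $n$. Its only stationary state is $e/n$. If $p$ has degree $k$, each row of $p(A)$ has at most $k+1$ nonzero entries. So the degree $n-1$ cannot be lowered in general.

## 3. Convergence of the Reduced Power Method

Assume now that $A$ has a positive row. Choose any nonzero vector $r$ with
$$0\leqslant r^{(i)}\leqslant\min_{1\leqslant j\leqslant n}A_{ij},\qquad i=1,\dots,n, \tag{3.1}$$
and put $\alpha=\langle e,r\rangle\in(0,1]$ and $B=A-re^T$. The matrix $B$ is nonnegative, and it multiplies the coordinate sum of every vector by $1-\alpha$.

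The method [9, (3.8)] starts at $r/\alpha$, applies $B$ repeatedly, and normalizes the sum of the iterates. Its output after $N$ steps is therefore
$$\tilde x_N=\frac{s_N}{\langle e,s_N\rangle},\qquad s_N=r+Br+\dots+B^Nr. \tag{3.2}$$

**Theorem 2.** *Let the stochastic matrix $A$ have a positive row, and let $r\neq0$ satisfy (3.1). Then the stationary state $x^*$ is unique, and for all $N\geqslant0$,*
$$\|\tilde x_N-x^*\|_1\leqslant2(1-\alpha)^{N+1},\qquad
\|\tilde x_N-A\tilde x_N\|_1\leqslant\frac{2\alpha(1-\alpha)^{N+1}}{1-(1-\alpha)^{N+1}}. \tag{3.3}$$

**Proof.** Uniqueness follows from Theorem 1. Put $\theta=(1-\alpha)^{N+1}$. Iterating the equality $x^*=r+Bx^*$ gives $x^*=s_N+B^{N+1}x^*$. Taking coordinate sums, we get $\langle e,s_N\rangle=1-\theta$, so $s_N=(1-\theta)\tilde x_N$. Therefore
$$
\begin{aligned}
x^*-\tilde x_N&=B^{N+1}x^*-\theta\tilde x_N,\\
(1-\theta)(A-I)\tilde x_N&=(B-I)s_N+(1-\theta)r=B^{N+1}r-\theta r.
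\end{aligned}
$$
The nonnegative vectors $B^{N+1}x^*$ and $\theta\tilde x_N$ have 1-norm $\theta$, while $B^{N+1}r$ and $\theta r$ have 1-norm $\alpha\theta$. The triangle inequality gives (3.3). □

This proves the three assertions of [9, Theorem 1]. A *global authority*, meaning a positive row, gives uniqueness. The method converges at the rates [9, (3.7)], which coincide with (3.3). Its approximations are proportional to the accumulated occupancy $s_N$. If an authority lacks only the link to itself, Theorem 2 applies to $\delta I+(1-\delta)A$ with $0<\delta<1$, which has the same fixed vectors as $A$.

**Remark 2.** For completeness, we recall the classical Markov–Dobrushin argument (see [12]) for the rate of the ordinary Power Method in [9, Section 5]. For any stochastic $A$, let $\eta=\frac12\max_{i,j}\|Ae_i-Ae_j\|_1$. Splitting a vector $h$ with zero coordinate sum into its positive and negative parts gives $h=\frac12\|h\|_1(u-w)$ with $u,w\in\Delta_n$. Since
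$$A(u-w)=\sum_{i,j}u^{(i)}w^{(j)}(Ae_i-Ae_j),$$
we get $\|Ah\|_1\leqslant\eta\|h\|_1$. Hence $\|A^kx-x^*\|_1\leqslant\eta^k\|x-x^*\|_1$ for any $x\in\Delta_n$ and any stationary state $x^*$. This is linear convergence when $\eta<1$. Under (3.1), we have $Ae_i-Ae_j=Be_i-Be_j$, so $\eta\leqslant1-\alpha$.

## 4. Comparison with other proofs

Simplicity is partly a matter of judgment, so we list what each proof of necessity requires. We describe the two classical routes in the shortest forms we know.

**The proof in [9].** Existence is taken from the Perron–Frobenius theorem. A separate lemma uses the Jordan form to pass from geometric to algebraic simplicity of the eigenvalue one. The characteristic polynomial is then divided by $\tau-1$ and evaluated on the Jordan blocks, which gives a nonzero multiple of $x^*e^T$. After normalization, the negative coefficients are discarded. None of these steps occurs in Section 2.

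**Closed sets of states.** This argument has four steps.

1. Identify the positive entries of $A^k$ with walks of length $k$ in the transition graph.
2. Check that the states reachable from $j$ form a closed set, so that they index a stochastic submatrix.
3. Prove that a stationary state exists for this submatrix, extend it by zeros, and identify it with $x^*$.
4. Remove cycles from a walk to reduce its length to at most $n-1$.

Our proof keeps the existence argument and the identification with $x^*$ from Step 3. The rest is replaced by the choice of $L$ in Lemma 1. This subspace is invariant by construction, and it is spanned by columns of the very powers $I,A,\dots,A^{n-1}$ that appear in the theorem.

**The minimal polynomial.** Adapting [5], write the minimal polynomial of $A$ as $(\tau-1)q(\tau)$. Then $q(A)\ne0$ and $q(A)(A-I)=0$. Under (a), every row of $q(A)$ is a multiple of $e^T$, so replacing the coefficients of $q$ by their absolute values produces a positive row.

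This argument is brief because it quotes three results: eigenvalues are roots of the minimal polynomial, row rank equals column rank, and the Cayley–Hamilton theorem, which gives $\deg q\leqslant n-1$. It also needs an argument such as Lemma 2 to obtain a stationary state and to start from (b).

Section 2 needs only two facts of linear algebra: any $n+1$ vectors in $R^n$ are dependent, and a linear map of a finite-dimensional space into itself that is not onto has a nonzero kernel.
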